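# A Short Proof of the Stability and Performance Formulas for Coordinate-Descent Incremental LMS, with Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract:** The coordinate-descent incremental least-mean-square (CD-ILMS) algorithm passes an estimate around a ring and updates a random subset of its coordinates at each node. Khalili et al. obtained its stability conditions, learning curves and steady-state errors by energy conservation. We read these results off a single orthogonal expansion of the error. We assume independent regressors, independent Bernoulli masks, and white noise independent of both. The proof covers their small-step model and, for regressors with finite fourth moments, the exact recursion. Their node-by-node stability criteria and their claim that masking leaves the steady-state error unchanged are false as printed. We give counterexamples and prove corrected statements. In particular, suppose that the nodes share one regressor covariance and one positive missing probability, and that noise is present. To first order in the step-size, masking then preserves the excess mean-square error, but it preserves the mean-square deviation only if the covariance is diagonal.

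**Keywords:** adaptive networks; incremental LMS; random coordinate updates; mean-square stability

## 1. Introduction

In incremental estimation, the nodes of a network take turns improving a single estimate, which travels along a Hamiltonian cycle. Lopes and Sayed [2] analyzed the resulting incremental LMS (ILMS) algorithm. Random partial updates were studied for a single filter by Godavarti and Hero [3], and for diffusion networks by Wang et al. [4]. Khalili et al. [1] combined incremental cooperation with random partial updates to obtain CD-ILMS.

The main result of [1] consists of two stability propositions and of formulas for the mean-square deviation (MSD) and the excess mean-square error (EMSE). Its proof derives a weighted variance relation, vectorizes it, and computes the eigenvalues of a Kronecker product. It then links the weights in $K$ coupled equations, once for the transient and once for the steady state. Shlezinger and Todros [5] also use vectorized variance relations for unmasked LMS with periodic statistics, and they obtain stability criteria in terms of products over one period.

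Our proof needs none of these steps. The error is a transient plus one uncorrelated term for each past noise sample. At a given node, the covariance of such a term depends only on its age. Hence the learning curve is a transient plus a partial sum of one fixed series, and the steady state is the full sum. The expansion itself is a known device: for a single unmasked filter it appears in Jain et al. [6, proof of Lemma 3]. We apply it to the masked ring.

Under the independence assumptions of Section 3.1, the results are as follows.

1. We prove that the step-size bound of [1] gives mean stability, and that it gives mean-square stability in the small-step model used there. We also prove the learning-curve and steady-state formulas of [1], both for that model and, given finite fourth moments, for the exact recursion.
2. The "only if" parts of [1, Propositions 1 and 2] are false for unequal nodes. Without the small-step approximation, the "if" part of the second proposition fails too. We prove necessary and sufficient conditions for all rings, which reduce to the printed equivalences for identical nodes.
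3. The equality of steady-state errors asserted in [1, Remark 1] is false in general. For a common missing probability and finite fourth moments, we determine when the limiting covariances agree to first order in the step-size.
4. For finite fourth moments, positive noise variances and an explicit step-size range, we bound the relative steady-state error of the small-step model.

Thus we do not prove every sentence of [1] as printed, since some are false. Section 2 recalls the algorithm. Section 3 contains the whole proof of the stability and performance results. Section 4 draws consequences, Section 5 gives the counterexamples, and Section 6 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho$ for the spectral radius, and $\preceq$ for the semidefinite order. The diagonal part of $R$ is $\operatorname{diag}R$. An empty product is the identity.

## 2. Algorithm Description

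A ring of $K$ nodes estimates $w^o\in\mathbb R^L$. Number the updates consecutively, so that update $n$ takes place at node $k\equiv n \pmod K$. Subscripts of node parameters are read modulo $K$. A *lap* consists of $K$ consecutive updates.

At update $n$, the active node observes a row vector $u_n$ and a scalar $d_n=u_nw^o+v_n$. It computes

$$\psi_n=\psi_{n-1}+\mu_n\Pi_nu_n^{\mathsf T}(d_n-u_n\psi_{n-1}). \tag{1}$$

Here $\mu_k>0$ is the step-size of node $k$, the *mask* $\Pi_n$ is a random diagonal matrix of zeros and ones, and $\psi_0$ is deterministic. Taking $\Pi_n=I$ gives ILMS.

## 3. Performance Analysis

### 3.1. Data Model and Assumptions

**Assumption 1.**

1. The regressors $u_n$ are independent, and their law depends only on the node. At node $k$, the matrix $R_k=\mathsf E[u_n^{\mathsf T}u_n]$ is positive definite.
2. The diagonal entries of the masks are independent of each other and of the regressors. At node $k$, each is zero with probability $\pi_k<1$. We put $p_k=1-\pi_k$.
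3. The noise sequence is independent of the regressors and masks. Its samples are centered and uncorrelated, with variance $\sigma_k^2$ at node $k$.

This is the setting of [1]. The regressors are called white there, and their independence is used in [1, Eqs. (12) and (20)].

By (1), the error $x_n=w^o-\psi_n$ satisfies

$$x_n=B_nx_{n-1}+z_n,\qquad B_n=I-\mu_n\Pi_nu_n^{\mathsf T}u_n,\qquad z_n=-\mu_nv_n\Pi_nu_n^{\mathsf T}. \tag{2}$$

At node $k$,

$$Q_k:=\mathsf E B_k=I-\mu_kp_kR_k,\qquad N_k:=\mathsf E[z_kz_k^{\mathsf T}]=\mu_k^2\sigma_k^2H_k, \tag{3}$$

where $H_k=\mathsf E[\Pi_kR_k\Pi_k]=p_k^2R_k+p_k\pi_k\operatorname{diag}R_k$.

We treat two versions of (2) at once:

- The **exact recursion** is (2) itself. Statements about its second moments assume that the regressors have finite fourth moments.
- The **small-step model** replaces $B_n$ by $Q_n$ and keeps $z_n$. This is the approximation made in [1, Eq. (26)].

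In either version, put

$$P_n=\mathsf E[x_nx_n^{\mathsf T}],\qquad \mathcal T_k(X)=\mathsf E[B_kXB_k^{\mathsf T}],$$

where $X$ is any $L\times L$ matrix. In the small-step model, $\mathcal T_k(X)=Q_kXQ_k$.

All results of this section come from the following lemma.

**Lemma 1 (Orthogonal Expansion).** *Under Assumption 1, in either version and for $n\equiv k \pmod K$,*

$$\mathsf E x_n=Q_n\cdots Q_1x_0, \tag{4}$$

$$P_n=\mathcal T_n\cdots\mathcal T_1(P_0)+\sum_{i=0}^{n-1}C_{k,i},\qquad C_{k,i}:=\mathcal T_k\mathcal T_{k-1}\cdots\mathcal T_{k-i+1}(N_{k-i}). \tag{5}$$

**Proof.** Unrolling (2) gives

$$x_n=B_n\cdots B_1x_0+\sum_{j=1}^nB_n\cdots B_{j+1}z_j .$$

The $j$th summand is $v_j$ times a vector determined by the regressors and masks. The summands are therefore centered, orthogonal to each other, and orthogonal to the first term. Within each term the factors are independent, so they can be averaged one at a time. This gives (4) and, with $i=n-j$, also (5). □

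### 3.2. Mean Stability Analysis

The algorithm is *asymptotically unbiased* if $\mathsf E x_n\to0$ for every $x_0$. The step-size bound of [1] is

$$0<\mu_k<\frac{2}{(1-\pi_k)\lambda_{\max}(R_k)}\qquad\text{for all }k. \tag{6}$$

The eigenvalues of the symmetric matrix $Q_k$ are $1-\mu_kp_k\lambda$, where $\lambda$ runs over those of $R_k$. So (6) says exactly that $\|Q_k\|<1$ for all $k$.

**Proposition 1 (Mean Stability).** *Under Assumption 1, CD-ILMS is asymptotically unbiased if and only if $Q=Q_K\cdots Q_1$ satisfies $\rho(Q)<1$. Condition (6) is sufficient. It is also necessary when all $Q_k$ are equal.*

**Proof.** By (4), $\mathsf E x_{k+tK}=Q_k\cdots Q_1Q^tx_0$ for $0\le k<K$. So unbiasedness means $Q^t\to0$. Moreover, $\rho(Q)\le\prod_k\|Q_k\|$, with equality when the $Q_k$ coincide. □

### 3.3. Mean-Square Performance

A version of (2) is *mean-square stable* if, at every node $k$, the matrices $P_{k+tK}$ converge as $t\to\infty$ to a limit $S_k$ that does not depend on $x_0$.

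**Proposition 2 (Mean-Square Stability).** *Let Assumption 1 hold, with finite fourth moments for the exact recursion.*

1. *Either version is mean-square stable if and only if $\mathcal G=\mathcal T_K\cdots\mathcal T_1$ satisfies $\rho(\mathcal G)<1$. If all $\mathcal T_k$ are equal, this means $\rho(\mathcal T_k)<1$.*
2. *In the small-step model, mean-square stability is equivalent to asymptotic unbiasedness, and therefore follows from (6). In this model, (6) is also equivalent to $\rho(\mathcal T_k)<1$ for all $k$.*

**Proof.** Suppose that $\rho(\mathcal G)<1$. A product of $r$ consecutive maps $\mathcal T_j$ is a power of $\mathcal G$ with fewer than $K$ extra factors on each side, so its norm decays geometrically in $r$. Hence the first term of (5) tends to zero and the series converges.

Conversely, assume stability and put $\Phi_t=B_{tK}\cdots B_1$. Comparing $x_0=y$ with $x_0=0$ in (5) shows that $\mathsf E\|\Phi_ty\|^2\to0$ for every $y$. By the Cauchy–Schwarz inequality,

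$$\mathcal G^t(y\tilde y^{\mathsf T})=\mathsf E[(\Phi_ty)(\Phi_t\tilde y)^{\mathsf T}]\to0$$

for all $y,\tilde y$. The matrices $y\tilde y^{\mathsf T}$ span all matrices, so $\rho(\mathcal G)<1$. If the $\mathcal T_k$ coincide, then $\mathcal G=\mathcal T_1^K$.

In the small-step model, $\mathcal G^t(X)=Q^tX(Q^t)^{\mathsf T}$. This tends to zero for every $X$ exactly when $Q^t\to0$. The same observation applies to $\mathcal T_k^t(X)=Q_k^tXQ_k^t$. □

### 3.4. Learning Curves and Steady-State Behavior

As in [1], the errors of node $k$ are measured on the estimate it receives. At update $n\equiv k$, its MSD is $\operatorname{tr}P_{n-1}$ and its EMSE is $\operatorname{tr}(R_kP_{n-1})$. Thus (5) already gives both learning curves. For a closed form, define the map and the noise of one lap ending at node $k$:

$$\mathcal G_k=\mathcal T_k\cdots\mathcal T_{k-K+1},\qquad W_k=\sum_{i=0}^{K-1}C_{k,i}.$$

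**Proposition 3 (Learning Curves and Steady State).** *Under the hypotheses of Proposition 2, in either version and for $k,t\ge0$,*

$$P_{k+tK}=\mathcal G_k^t(P_k)+\sum_{s=0}^{t-1}\mathcal G_k^s(W_k). \tag{7}$$

*If that version is mean-square stable, then*

$$S_k=\sum_{i\ge0}C_{k,i}=(\mathrm{Id}-\mathcal G_k)^{-1}(W_k), \tag{8}$$

*and the steady-state MSD and EMSE of node $k$ are*

$$\eta_k=\operatorname{tr}S_{k-1},\qquad \zeta_k=\operatorname{tr}(R_kS_{k-1}). \tag{9}$$

**Proof.** Periodicity gives $C_{k,i+K}=\mathcal G_k(C_{k,i})$. So the first $tK$ summands of (5), grouped into laps, form the sum in (7). The other $k$ summands and the transient form $\mathcal G_k^t(P_k)$. Under stability, $\mathcal G_k^t$ decays geometrically by the proof of Proposition 2. Summing the geometric series gives (8) and (9). □

This completes the proof of the stability and performance results.

**Remark 1 (Comparison of notation).** Identify matrices with their stacked columns. Then $F_k$, $\Gamma_{k-1,1}$ and $a_{k-1}$ in [1] are the transposes of $\mathcal T_k$, $\mathcal G_{k-1}$ and $W_{k-1}$. The weighted traces of (7) are the learning curves [1, Eqs. (37), (40), (41)], up to the origin of time. Formulas (8) and (9) are [1, Eqs. (47), (48)]. Here $F_k$ is the matrix defined by [1, Eqs. (19), (24)]; a transposition is missing from the second factor of [1, Eq. (25)].

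## 4. Further Insight into CD-ILMS

Throughout this section, Assumption 1 holds and the regressors have finite fourth moments. We have $C_{k,0}=N_k$ and $C_{k,i+1}=\mathcal T_k(C_{k-1,i})$. Hence, under stability,

$$S_k=\mathcal T_k(S_{k-1})+N_k. \tag{10}$$

### 4.1. Accuracy of the Small-Step Model

The terms dropped by the model act like a small increase in the noise variance. To show this, we split the random update matrix into its mean and a fluctuation, as in perturbation analyses such as [7]. The fourth-moment constant below, and the plan of refining a crude bound, follow [6].

Let $\kappa_k$ be the least number with $\mathsf E[\|u_k\|^2u_k^{\mathsf T}u_k]\preceq\kappa_kR_k$.

**Proposition 4 (Model Error).** *Suppose that $\mu_k\kappa_k<2$ for all $k$. Then both versions are mean-square stable, and in both,*

$$\operatorname{tr}S_k\le m:=\max_j\frac{\mu_j\sigma_j^2\operatorname{tr}R_j}{(2-\mu_j\kappa_j)\lambda_{\min}(R_j)}. \tag{11}$$

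*If also every $\sigma_j>0$, then*

$$S_k^{\rm model}\preceq S_k^{\rm exact}\preceq(1+\varepsilon)S_k^{\rm model},\qquad \varepsilon=m\max_j\frac{\kappa_j}{\sigma_j^2}. \tag{12}$$

The bound $\varepsilon$ is of order $\max_j\mu_j$ and does not depend on the missing probabilities.

**Proof.** Since $\Pi_k^2=\Pi_k$, the matrix $B_k$ of (2) satisfies

$$Q_k^2\preceq\mathsf E[B_k^{\mathsf T}B_k]=I-2\mu_kp_kR_k+\mu_k^2p_k\,\mathsf E[\|u_k\|^2u_k^{\mathsf T}u_k]\preceq\alpha_kI,$$

where $\alpha_k=1-\mu_kp_k(2-\mu_k\kappa_k)\lambda_{\min}(R_k)<1$. In both versions, then, $\operatorname{tr}\mathcal T_k(X)\le\alpha_k\operatorname{tr}X$ for $X\succeq0$. Stability follows from (5).

At a node where $\operatorname{tr}S_k$ is largest, (10) gives

$$(1-\alpha_k)\operatorname{tr}S_k\le\operatorname{tr}N_k=\mu_k^2\sigma_k^2p_k\operatorname{tr}R_k.$$

This proves (11).

For the exact recursion, rewrite (10) as

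$$S_k=Q_kS_{k-1}Q_k+N_k+D_k,\qquad D_k=\mathsf E[(B_k-Q_k)S_{k-1}(B_k-Q_k)^{\mathsf T}].$$

A covariance is at most the corresponding second moment, and $u_kS_{k-1}u_k^{\mathsf T}\le m\|u_k\|^2$. Therefore

$$0\preceq D_k\preceq\mu_k^2\,\mathsf E\big[(u_kS_{k-1}u_k^{\mathsf T})\,\Pi_ku_k^{\mathsf T}u_k\Pi_k\big]\preceq\mu_k^2\kappa_kmH_k\preceq\varepsilon N_k.$$

Iterate the equation for $S_k$ backward around the ring. The remainder vanishes because every $\|Q_j\|<1$. So $S_k^{\rm exact}$ is the model's series (8) with each $N_j$ replaced by $N_j+D_j$. Comparing the series term by term gives (12). □

### 4.2. Steady-State Comparison with ILMS

Let $\mu_k=\mu c_k$ with fixed $c_k>0$, and let $\mu\to0$ with all other parameters fixed. The next formula is the incremental analogue of the first-order formulas of Wang et al. [4, Theorem 2]. They already observed that masking can change the MSD of a diffusion network.

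**Proposition 5 (First-Order Steady State).** *Suppose that $\pi_k=\pi$ for all $k$. Put $A=\sum_j\mu_jR_j$ and $V=\sum_j\mu_j^2\sigma_j^2R_j$. In both versions, $S_k=X+O(\mu^2)$, where $X$ is the unique solution of*

$$AX+XA=(1-\pi)V+\pi\operatorname{diag}V. \tag{13}$$

*Hence $X$ equals its ILMS value if and only if $\pi=0$ or $V$ is diagonal.*

*If also $R_k=R$ for all $k$, and $\gamma=\sum_j\mu_j^2\sigma_j^2\big/\big(2\sum_j\mu_j\big)$, then*

$$\zeta_k=\gamma\operatorname{tr}R+O(\mu^2),\qquad \eta_k=\gamma\big[(1-\pi)L+\pi\operatorname{tr}(R^{-1}\operatorname{diag}R)\big]+O(\mu^2). \tag{14}$$

*The bracket is at least its ILMS value $L$, with equality if and only if $\pi=0$ or $R$ is diagonal.*

**Proof.** By (11), $S_k=O(\mu)$. So (10) reads

$$S_k-S_{k-1}=-\mu_k(1-\pi)(R_kS_{k-1}+S_{k-1}R_k)+N_k+O(\mu^3).$$

In particular, any two $S_k$ differ by $O(\mu^2)$. Summing around the ring and dividing by $1-\pi$ shows that each $S_k$ satisfies (13) up to $O(\mu^3)$. In an orthonormal eigenbasis of $A$, the map $X\mapsto AX+XA$ multiplies each entry by a sum of two eigenvalues of $A$. It therefore has an inverse of norm $O(1/\mu)$, which gives $S_k=X+O(\mu^2)$. Its injectivity gives the comparison with ILMS.

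For a common $R$, equation (13) becomes

$$RX+XR=2\gamma\,[(1-\pi)R+\pi\operatorname{diag}R].$$

Taking the trace, before and after multiplying by $R^{-1}$, gives (14). Finally, $R_{ll}(R^{-1})_{ll}\ge1$ by the Cauchy–Schwarz inequality, with equality exactly when the $l$th coordinate vector is an eigenvector of $R$. Summing over $l$ proves the last assertion. □

### 4.3. Convergence Rate and Computational Complexity

Suppose that the nodes share $\mu$, $\pi$ and $R$. By (4), each eigenvalue $\lambda$ of $R$ gives a mode of the mean error that is multiplied by $(1-\mu(1-\pi)\lambda)^K$ in each lap. The ratio of its time constant to that of ILMS is

$$\frac{\ln(1-\mu\lambda)}{\ln(1-\mu(1-\pi)\lambda)}\longrightarrow\frac1{1-\pi}\qquad(\mu\to0).$$

This is [1, Eq. (55)]: masking slows convergence. The cost model of [1] charges only for updated coordinates, so masking multiplies the expected cost of a lap by $1-\pi$. In that model the ratio of total costs tends to one, which is [1, Eq. (62)].

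## 5. Numerical Examples

The following examples show that the corrections to [1] are needed.

**Example 1 (A stable ring can contain an unstable node).** Take $K=2$, $L=1$, $\pi_k=0$, and $u_n=\pm1$ with equal probability. Let $\mu_1=3$ and $\mu_2=3/4$. Then $B_1=Q_1=-2$ and $B_2=Q_2=1/4$, so the two versions coincide and $Q=-1/2$. The ring is stable in the mean and in mean square. Yet $\mu_1$ violates (6), and $\rho(\mathcal T_1)=4$. This refutes both "only if" assertions of [1].

**Example 2 (Node-by-node tests fail for the exact recursion).** For a standard Gaussian scalar regressor with $\mu=1$ and $\pi=0$, condition (6) holds but $\mathsf E B^2=2$. So (6) does not make the exact $\mathcal T_k$ stable.

Even stability of every exact $\mathcal T_k$ is insufficient. Take $K=L=2$, $\mu_k=1$, $\pi_k=1/2$ and no noise. Put $a=(1,1)$ and $b=(1,-1)$. Node 1 draws its regressor uniformly from

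$$\pm\sqrt{6/5}\,a,\qquad \pm\sqrt{1/10}\,b.$$

Node 2 does the same with $a$ and $b$ exchanged. Condition (6) holds, since $\lambda_{\max}(R_k)=6/5$.

Track $y=(\mathsf E(ax)^2,\mathsf E(bx)^2)^{\mathsf T}$, whose entries sum to $2\,\mathsf E\|x\|^2$. An update with regressor $\pm\sqrt c\,a$ and mask entries $\theta_1,\theta_2$ sends

$$ax\mapsto(1-c(\theta_1+\theta_2))\,ax,\qquad bx\mapsto bx-c(\theta_1-\theta_2)\,ax.$$

It therefore sends $y$ to $\big((1-2c+\tfrac32c^2)y_1,\ y_2+\tfrac12c^2y_1\big)^{\mathsf T}$. The case of $b$ is symmetric. Averaging shows that the two nodes act on $y$ by

$$M_1=\begin{pmatrix}0.88&0.0025\\0.36&0.9075\end{pmatrix},\qquad M_2=\begin{pmatrix}0.9075&0.36\\0.0025&0.88\end{pmatrix}.$$

Entrywise, $M_1(1,5)^{\mathsf T}=(0.8925,\,4.8975)^{\mathsf T}<(1,5)^{\mathsf T}$. So node 1 run alone is mean-square stable, and by symmetry so is node 2. Proposition 2 with $K=1$ gives $\rho(\mathcal T_k)<1$ for both nodes. However,

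$$M_1(5,4)^{\mathsf T}=(4.41,\,5.43)^{\mathsf T}>(4,5)^{\mathsf T},\qquad M_2(4,5)^{\mathsf T}=(5.43,\,4.41)^{\mathsf T}>(5,4)^{\mathsf T}.$$

Starting from $y=(5,4)^{\mathsf T}$, the error on the ring grows geometrically.

**Example 3 (Masking can increase the MSD).** Take identical nodes with positive noise variance and Gaussian regressors of covariance

$$R=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad |r|<1.$$

By (14), in both versions,

$$\lim_{\mu\to0}\frac{\eta_k^{\text{CD-ILMS}}}{\eta_k^{\text{ILMS}}}=1+\frac{\pi r^2}{1-r^2}.$$

For $\pi=0.6$ and $r=0.9$, the limit is about $3.56$. For fixed $\pi>0$, it is unbounded as $r\to1$. Thus [1, Remark 1] fails even for identical nodes and arbitrarily small step-sizes.

## 6. Conclusions

Under Assumption 1, one orthogonal expansion gives the stability criteria, learning curves and steady-state errors of CD-ILMS. It applies to the small-step model and, with finite fourth moments, to the exact recursion. Stability is decided by a full lap of the ring. For a common missing probability and a common regressor covariance, masking preserves the first-order EMSE, but in the presence of noise it increases the first-order MSD unless that covariance is diagonal.
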